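# Partial Abduction in Conditional Gaussian Probabilistic Decision Graphs with Comparable Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial abduction (MAP) asks for the most probable value of some variables when the rest are summed or integrated out. We study it in conditional Gaussian probabilistic decision graphs, for any variable forest, evidence and mixed query. Our one restriction is that the alternative covariance matrices of each block of continuous variables are within a constant factor of each other. Let $p^*\le 1$ be the optimal density divided by the total height of the Gaussian components. For each fixed $\delta>0$, we reach $(1-\varepsilon)(p^*)^{1+\delta}$ in deterministic polynomial time. Given an integer $\Lambda\geq\max\{1,\ln(1/p^*)\}$, we reach $(1-\varepsilon)p^*$ in randomised time $(2\Lambda+\log(1/\varepsilon))^{O(\Lambda)}$, up to a polynomial factor.

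In particular, the mode of a mixture of $k$ Gaussians with comparable covariances can be $(1-\varepsilon)$-approximated in any dimension in time $k^{O(\log\log k)}\varepsilon^{-o(1)}$, up to a polynomial factor. Under the randomised Exponential Time Hypothesis (ETH), the exponent $\log\log k$ is optimal, even for equal weights and identity covariances. Under randomised Gap-ETH, no polynomial-time algorithm approximates that mode within a factor $k^{o(1)}$.

*Keywords:* Probabilistic decision graphs, Conditional Gaussian distribution, Abductive inference, Gaussian mixtures, Computational complexity

## 1. Introduction

Probabilistic decision graphs (PDGs) go back to [1] and were developed as a general graphical model in [2]. Nielsen, Gámez and Salmerón [3] added continuous variables, obtaining the conditional Gaussian PDG (CG-PDG), and studied belief updating in it. They left abductive inference open. Since sums and maxima do not commute, they expected partial abduction to require a structure adapted to the query.

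For discrete variables the problem has been studied at length. It is hard to approximate in polytrees [4] and in sum-product networks [5], and it has an approximation scheme when both treewidth and cardinalities are bounded [6]. If the best explanation has posterior probability $p^*$, then $O(1/p^*)$ samples are likely to contain it (see [7] for probabilistic guarantees). In conditional Gaussian networks, finding the most likely discrete configuration is NP-hard for polytrees [8], and algorithms for total abduction appear in [9].

The sampling argument fails for continuous query variables. A draw from a $d$-dimensional Gaussian lies about $\sqrt d$ standard deviations from its mode, and the optimum need not be the mean of any component. With a single discrete variable we already have the problem of finding the mode of a mixture of $k$ Gaussians, or of a Gaussian kernel density estimate. The usual method, mean shift, is a local search [10]. The best guarantees we know in unrestricted dimension are those of [11, 12], which treat equal covariances and have running times of the form $\exp(\mathrm{poly}(\log k,1/\varepsilon))$. Hardness is proved in [12] for the box kernel and left open for the Gaussian kernel.

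In this paper we give algorithms and lower bounds for partial abduction in CG-PDGs whose covariances are comparable up to a constant. The algorithms never rearrange the forest.

1. The optimum can be approached up to any fixed power $1+\delta$ in polynomial time (Theorem 1).
2. It can be approached up to a factor $1-\varepsilon$ in time almost polynomial in $1/p^*$ (Theorem 2). For mixtures, the factor that is not polynomial in the input length is $k^{O(\log\log k)}$, even when $\varepsilon=1/k$.
3. Under randomised ETH, this exponent cannot be improved. Under randomised Gap-ETH, the constant $\delta$ cannot be replaced by $o(1)$ in polynomial time (Theorem 3). Both bounds hold for Gaussian kernel density estimates, which answers the question of [12] under these hypotheses.

We also show that the restriction on the covariances cannot be dropped unless P = NP.

## 2. Conditional Gaussian PDGs

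We write $\mathbf W$ for the discrete variables, $\mathbf Z$ for the continuous ones, $R(\mathbf W)$ for the set of discrete configurations and $\mathbf w[\mathbf A]$ for the projection of $\mathbf w$ onto $\mathbf A$. The symbol $\preceq$ is the positive semidefinite order, $|\cdot|$ is the Euclidean norm and $\mathrm{KL}$ is the Kullback-Leibler divergence.

Consider a forest over $\mathbf W\cup\mathbf Z$ in which no discrete variable lies below a continuous one. A *block* is a maximal subtree of continuous variables. In [3], the nodes below a continuous node are not shared, so each node of the top variable of a block determines a joint Gaussian density on the block. We use the following equivalent description.

**Definition 1 (CG-PDG [3]).** *A CG-PDG assigns a set of nodes to each discrete variable and each block, with a single node at each root of the forest.*

1. *A node $\nu$ of a discrete variable $W$ holds a distribution $f^\nu$ over the states of $W$. For each state $w$ and each child $Y$ of $W$ (a variable or a block), it has one successor $succ(\nu,Y,w)$ among the nodes of $Y$.*
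2. *A node of a block holds a nondegenerate Gaussian density on that block.*

*By following successors from the roots, a configuration $\mathbf w$ reaches one node of each variable and block. The joint density is the product of the functions held by those nodes.*

All parameters and observed values are rational, and $L$ denotes the bit length of the input.

## 3. Partial abduction in CG-PDGs

A *query* consists of sets $\mathbf A\subseteq\mathbf W$ and $\mathbf B\subseteq\mathbf Z$, and evidence $\mathbf Y=\mathbf y$ of positive probability or density on some other variables. The task is to maximise the joint density of $(\mathbf A=\mathbf a,\mathbf B=\mathbf z,\mathbf Y=\mathbf y)$ over $(\mathbf a,\mathbf z)$.

At each block node $\nu$, insert the evidence and integrate out the variables that are neither observed nor queried. What remains is $c_\nu\exp(-q_\nu)$, where $c_\nu>0$ and $q_\nu$ is a quadratic function of the block's query variables, with minimum zero and positive definite Hessian $K_\nu$. Hence the density to be maximised is

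$$\sum_{\mathbf w:\,\mathbf w[\mathbf A]=\mathbf a}c_{\mathbf w}\,e^{-q_{\mathbf w}(\mathbf z)},\qquad q_{\mathbf w}(\mathbf z)=\tfrac12(\mathbf z-\boldsymbol\mu_{\mathbf w})^{\mathsf T}K_{\mathbf w}(\mathbf z-\boldsymbol\mu_{\mathbf w}).$$

Here $c_{\mathbf w}$ is the product of the probabilities and constants reached by $\mathbf w$, or zero if $\mathbf w$ contradicts the evidence. The matrix $K_{\mathbf w}$ is block diagonal, and both $K_{\mathbf w}$ and $\boldsymbol\mu_{\mathbf w}$ are rational.

**Definition 2 (Score).** *Let $\pi(\mathbf w)=c_{\mathbf w}/\sum_{\mathbf w'}c_{\mathbf w'}$. The* score *of an explanation $(\mathbf a,\mathbf z)$ is*

$$p(\mathbf a,\mathbf z)=\sum_{\mathbf w:\,\mathbf w[\mathbf A]=\mathbf a}\pi(\mathbf w)e^{-q_{\mathbf w}(\mathbf z)}.\tag{1}$$

*We fix a maximiser $(\mathbf a^*,\mathbf z^*)$ and denote its score by $p^*$. The* components *of the query are the distinct pairs $(\mathbf w[\mathbf A],q_{\mathbf w})$ with $\pi(\mathbf w)>0$.*

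The score is proportional to the posterior density. If $\mathbf B=\emptyset$, it equals the posterior probability of $\mathbf a$. If there are at most $k$ components, one of them has $\pi$-mass at least $1/k$, and evaluating (1) at its mean gives

$$1/k\le p^*\le1.\tag{2}$$

**Definition 3 (Spread).** *For an integer $\kappa\ge1$, a query has* spread at most $\kappa$ *if $K_\nu\preceq\kappa K_{\nu'}$ for any two nodes $\nu,\nu'$ of the same block.*

In that case $K_{\mathbf w}\preceq\kappa K_{\mathbf w'}$ for all $\mathbf w,\mathbf w'$. The condition does not restrict the means, the discrete probabilities or the condition number of any single covariance matrix. If the Gaussians of the model satisfy it, then so does every query. Indeed, marginalising takes a principal submatrix of the covariance matrix, and conditioning takes a principal submatrix of its inverse.

**Example 1.** *Take $n$ independent pairs $(W_i,Z_i)$, with $W_i$ uniform on $\{-1,1\}$ and $Z_i\mid W_i\sim\mathcal N(W_i,1)$, and query all the $Z_i$. The spread is 1, there are $2^n$ components, and $p(\mathbf z)=\prod_i e^{-(1+z_i^2)/2}\cosh z_i$. The optimum is $\mathbf z^*=\mathbf 0$, with $p^*=e^{-n/2}$. Total abduction returns a component mean, whose score is $((1+e^{-2})/2)^n\approx(p^*)^{1.13}$.*

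When $p(\mathbf a,\mathbf z)>0$, the posterior distribution of the discrete variables is

$$\rho_{\mathbf a,\mathbf z}(\mathbf w)=\pi(\mathbf w)e^{-q_{\mathbf w}(\mathbf z)}/p(\mathbf a,\mathbf z)\qquad\text{for }\mathbf w[\mathbf A]=\mathbf a.$$

Put $\mathbf g_{\mathbf w}(\mathbf z)=K_{\mathbf w}(\boldsymbol\mu_{\mathbf w}-\mathbf z)$. Differentiating (1) in $\mathbf z$ gives, with moments taken under $\rho_{\mathbf a,\mathbf z}$,

$$\nabla\ln p=E[\mathbf g_{\mathbf w}],\qquad\nabla^2\ln p=\mathrm{Cov}(\mathbf g_{\mathbf w})-E[K_{\mathbf w}].\tag{3}$$

**Proposition 1.** *In time polynomial in $L$, $b$ and the length of $\mathbf z$, one can compute $\ln p(\mathbf a,\mathbf z)$ and the derivatives (3) within $2^{-b}$, and sample from $\pi$ or $\rho_{\mathbf a,\mathbf z}$ within total variation distance $2^{-b}$.*

**Proof:** Set $f^\nu(w)=0$ for states that contradict $\mathbf a$ or $\mathbf y$. Give each block node the outflow $\mathit{ofl}(\nu)=c_\nu e^{-q_\nu(\mathbf z)}$, and at discrete nodes use the recursion of [2, 3],

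$$\mathit{ofl}(\nu)=\sum_w f^\nu(w)\prod_Y\mathit{ofl}(succ(\nu,Y,w)).\tag{4}$$

The product of the root outflows is the unnormalised version of (1). Choosing states from the top down, in proportion to the terms of (4), samples $\rho_{\mathbf a,\mathbf z}$. For $\pi$ and its normalising constant, ignore $\mathbf a$ and use $\mathit{ofl}(\nu)=c_\nu$ at block nodes.

The moments in (3) only require the probabilities of reaching one or two given block nodes. These are found by setting the outflows of the other nodes of those blocks to zero. All terms in (4) are nonnegative, so floating point numbers with polynomially long mantissas and exponents give the required accuracy. ■

Both of our algorithms build explanations from the following operation.

**Definition 4 (Pooling).** *A* $j$-tuple *is a sequence $\mathbf t=(\mathbf w_1,\dots,\mathbf w_j)$ of configurations with a common projection $\mathbf a(\mathbf t)$ onto $\mathbf A$. Its* pooled point *is the minimiser of $\sum_iq_{\mathbf w_i}$, that is,*

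$$\mathbf z(\mathbf t)=\Big(\sum_iK_{\mathbf w_i}\Big)^{-1}\sum_iK_{\mathbf w_i}\boldsymbol\mu_{\mathbf w_i}.\tag{5}$$

## 4. Abduction by replication

Replicating the hidden variables is a known device for marginal MAP [13], as is the approximation of a maximum by a sum of powers [14, 15]. Integrating a power of the density would introduce a factor that depends on the dimension. We avoid this by maximising over $\mathbf z$ separately for each tuple. Define

$$\lambda(\mathbf t)=\max_{\mathbf z}\prod_i\pi(\mathbf w_i)e^{-q_{\mathbf w_i}(\mathbf z)},\qquad M_j=\sum_{j\text{-tuples }\mathbf t}\lambda(\mathbf t).$$

**Lemma 1.** *Suppose that the spread is at most $\kappa$, and let $\theta_j=j/(j+\kappa)$. For every $j$-tuple $\mathbf t$,*

$$\sum_{\mathbf w:\,\mathbf w[\mathbf A]=\mathbf a(\mathbf t)}\lambda(\mathbf t,\mathbf w)\le\lambda(\mathbf t)\,p(\mathbf a(\mathbf t),\mathbf z(\mathbf t))^{\theta_j}.$$

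**Proof:** Write $\hat{\mathbf z}=\mathbf z(\mathbf t)$. Since $\sum_iK_{\mathbf w_i}\succeq(j/\kappa)K_{\mathbf w}$, every $\mathbf z$ satisfies

$$\sum_i\big(q_{\mathbf w_i}(\mathbf z)-q_{\mathbf w_i}(\hat{\mathbf z})\big)+q_{\mathbf w}(\mathbf z)\ \ge\ \frac j{2\kappa}(\mathbf z-\hat{\mathbf z})^{\mathsf T}K_{\mathbf w}(\mathbf z-\hat{\mathbf z})+q_{\mathbf w}(\mathbf z)\ \ge\ \theta_j\,q_{\mathbf w}(\hat{\mathbf z}).$$

The last step follows by completing the square. Thus $\lambda(\mathbf t,\mathbf w)\le\lambda(\mathbf t)\pi(\mathbf w)e^{-\theta_jq_{\mathbf w}(\hat{\mathbf z})}$. Sum over $\mathbf w$ and apply Hölder's inequality, using $\sum\pi(\mathbf w)\le1$. ■

**Theorem 1.** *Given a CG-PDG, a query of spread at most $\kappa$, and $\delta,\varepsilon\in(0,1)$, a deterministic algorithm finds an explanation of score at least $(1-\varepsilon)(p^*)^{1+\delta}$ in time*

$$L^{O((\kappa/\delta)\log(2/\delta))}\,\mathrm{poly}(\log(2/\varepsilon)).$$

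**Proof:** The weight $\lambda(\mathbf t)$ factorises over a graph with the same forest as the model. Its nodes are $j$-tuples of nodes. The states of a variable are $j$-tuples of states, restricted to constant tuples for variables in $\mathbf A$ and to the observed value for variables in $\mathbf Y$. The maximum over $\mathbf z$ splits over the blocks, so a tuple of block nodes holds the constant $\max_{\mathbf z}\prod_ic_{\nu_i}e^{-q_{\nu_i}(\mathbf z)}$. Hence (4) computes $M_j$ in time $L^{O(j)}$, also when the states of some variables are prescribed in some of the copies.

For a partial assignment $\sigma$ to a $j$-tuple, let $M_j[\sigma]$ be the sum over the tuples that extend it. Let $M_{j+1}[\sigma]$ be the sum over the $(j+1)$-tuples whose first $j$ entries extend it. Both are additive over the ways of assigning one more variable, and the second vanishes when the first does. We can therefore assign the variables one at a time without decreasing $M_{j+1}[\sigma]/M_j[\sigma]$. By Lemma 1, the resulting tuple $\mathbf t_j$ satisfies

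$$p(\mathbf a(\mathbf t_j),\mathbf z(\mathbf t_j))^{\theta_j}\ge M_{j+1}/M_j.$$

Do this for $j=1,\dots,J-1$, and let $\hat p$ be the best score found. We have $M_1=1$, and expanding the $J$-th power of (1) shows that $M_J\ge(p^*)^J$. Multiplying the inequalities gives $\hat p^{\,\Theta}\ge(p^*)^J$, where

$$\Theta=\sum_{j<J}\theta_j\ge J-1-\kappa\ln(1+J/\kappa).$$

Some $J=O((\kappa/\delta)\log(2/\delta))$ makes $\Theta\ge J/(1+\delta)\ge1$, and then $\hat p\ge(p^*)^{1+\delta}$.

Finally, the algorithm makes $O(JL)$ choices. Making each with relative accuracy $\varepsilon/O(JL)$ loses at most a factor $1-\varepsilon$. ■

Discrete junction trees can be converted into PDGs of linear size [2]. Thus Theorem 1 covers discrete networks of bounded treewidth with arbitrary cardinalities. This does not conflict with [4, 5], because $p^*$ can be exponentially small.

## 5. Abduction by sampling

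We now turn to approximation within a factor $1-\varepsilon$. Throughout this section the spread is at most $\kappa$, and we are given an integer $\Lambda\ge\max\{1,\ln(1/p^*)\}$. By (2), a bound on the number of components supplies such a $\Lambda$.

We first change coordinates. Diagonalise one of the matrices $K_{\mathbf w}$ by a rational congruence, and rescale by powers of two so that its diagonal entries lie in $[1/(4\kappa),1/\kappa]$. Scores are unchanged, and with $\gamma=4\kappa^2$ we have, for all $\mathbf w$,

$$\gamma^{-1}I\preceq K_{\mathbf w}\preceq I,\qquad\text{and hence}\qquad|\mathbf g_{\mathbf w}(\mathbf z)|^2\le2q_{\mathbf w}(\mathbf z).\tag{6}$$

Write $\rho^*=\rho_{\mathbf a^*,\mathbf z^*}$, and $E^*$ for expectation under it.

**Lemma 2.** *We have $E^*[\mathbf g_{\mathbf w}(\mathbf z^*)]=\mathbf 0$ and*

$$\mathrm{KL}(\rho^*\|\pi)+E^*[q_{\mathbf w}(\mathbf z^*)]\le\Lambda.\tag{7}$$

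*Moreover, for every $\mathbf z$,*

$$\mathrm{KL}(\rho^*\|\rho_{\mathbf a^*,\mathbf z})+\ln\frac{p^*}{p(\mathbf a^*,\mathbf z)}\le\frac12|\mathbf z-\mathbf z^*|^2.\tag{8}$$

*All four terms on the left-hand sides are nonnegative.*

**Proof:** The first claim is (3) at a maximum. By the definition of $\rho^*$, the left side of (7) equals $\ln(1/p^*)$. Likewise, the left side of (8) equals $E^*[q_{\mathbf w}(\mathbf z)-q_{\mathbf w}(\mathbf z^*)]$. With $\mathbf h=\mathbf z-\mathbf z^*$, this is

$$-E^*[\mathbf g_{\mathbf w}(\mathbf z^*)]^{\mathsf T}\mathbf h+\tfrac12\mathbf h^{\mathsf T}E^*[K_{\mathbf w}]\mathbf h\le\tfrac12|\mathbf h|^2.$$

The logarithm in (8) is nonnegative because the maximum is global. ■

**Definition 5 (Pooling walk).** *Draw $\mathbf w_1$ from $\pi$ and put $\mathbf a=\mathbf w_1[\mathbf A]$. For $j=1,2,\dots$, put $\mathbf z_j=\mathbf z(\mathbf w_1,\dots,\mathbf w_j)$ and draw $\mathbf w_{j+1}$ from $\rho_{\mathbf a,\mathbf z_j}$.*

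This is a stochastic approximation EM iteration [16] with step size $1/j$. The next proposition bounds from below its chance of approaching the global optimum. As in Maurey's empirical method, pooling enough draws from $\rho^*$ gives a point near $\mathbf z^*$. The additional observation is that, by (8), each such draw becomes cheaper to imitate as the pooled point improves.

**Proposition 2.** *For every $T\ge1$, with probability at least $\frac14(e^2T)^{-2\gamma^2\Lambda}$ the pooling walk satisfies*

$$\mathbf a=\mathbf a^*\qquad\text{and}\qquad|\mathbf z_T-\mathbf z^*|^2\le4\gamma^2\Lambda/T.\tag{9}$$

**Proof:** Let $P$ be the law of $(\mathbf w_1,\dots,\mathbf w_T)$ in the walk, and let $P^*$ be the law of $T$ independent draws from $\rho^*$. Under $P^*$ we always have $\mathbf a=\mathbf a^*$. By (5),

$$\mathbf z_j-\mathbf z^*=\Big(\sum_{i\le j}K_{\mathbf w_i}\Big)^{-1}\sum_{i\le j}\mathbf g_{\mathbf w_i}(\mathbf z^*).$$

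The inverse matrix has norm at most $\gamma/j$. Under $P^*$ the vectors in the last sum are independent and centred, and their second moments are at most $2\Lambda$ by (6) and (7). Therefore

$$E_{P^*}|\mathbf z_j-\mathbf z^*|^2\le2\gamma^2\Lambda/j.\tag{10}$$

By Markov's inequality, the event $\mathcal E$ described in (9) has $P^*(\mathcal E)\ge1/2$.

The chain rule, together with (7), (8) and (10), gives

$$\mathrm{KL}(P^*\|P)=\mathrm{KL}(\rho^*\|\pi)+\sum_{j<T}E_{P^*}\big[\mathrm{KL}(\rho^*\|\rho_{\mathbf a^*,\mathbf z_j})\big]\le\Lambda+\sum_{j<T}\frac{\gamma^2\Lambda}j\le\gamma^2\Lambda(2+\ln T).$$

The data processing inequality for the indicator of $\mathcal E$ gives

$$\mathrm{KL}(P^*\|P)\ge P^*(\mathcal E)\ln\frac1{P(\mathcal E)}-\ln2.$$

Combining the last two displays proves the bound on $P(\mathcal E)$. ■

Using the walk alone to reach accuracy $\varepsilon$ would cost $(1/\varepsilon)^{O(\gamma^2\Lambda)}$ in addition. We instead stop at a distance that does not depend on $\varepsilon$. Near the optimum, $\ln p$ is strongly concave outside a subspace of dimension $O(\gamma\Lambda)$, and the concave directions can be eliminated. The remaining problem is solved by polynomial approximation, as was done for fixed dimension in [11].

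We use Renegar's theorem [17]: the feasibility of $s$ polynomial inequalities of degree at most $D\ge2$ in $m$ real variables, with $b$-bit integer coefficients, can be decided in time $\mathrm{poly}(b)(sD)^{O(m)}$. Put

$$\Gamma=(64\Lambda)^3,\qquad\bar m=8\gamma\Lambda,\qquad r_1=\frac1{12\gamma\Gamma},\qquad r_2=r_1^2,\qquad r=\frac{r_2}{16\bar m^2}.$$

Note that $1/r=(\gamma\Lambda)^{O(1)}$.

**Proposition 3.** *Given $\mathbf a^*$ and a rational point $\mathbf z_0$ with $|\mathbf z_0-\mathbf z^*|\le r$, one can find an explanation of score at least $(1-\varepsilon)p^*$. The time is $(\gamma\Lambda+\log(1/\varepsilon))^{O(\gamma\Lambda)}$ times a polynomial in $L$ and the length of $\mathbf z_0$.*

**Proof:** In this proof, expectations refer to $\rho_{\mathbf a^*,\mathbf z_0}$, and we write $\mathbf g=\mathbf g_{\mathbf w}(\mathbf z_0)$ and $\mathbf h^*=\mathbf z^*-\mathbf z_0$.

*Step 1: a holomorphic logarithm.* By (8), $p(\mathbf a^*,\mathbf z_0)\ge e^{-2\Lambda}$. Hence (6) and Jensen's inequality give

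$$E\,e^{|\mathbf g|^2/2}\le E\,e^{q_{\mathbf w}(\mathbf z_0)}\le\frac1{p(\mathbf a^*,\mathbf z_0)}\le e^{2\Lambda},\qquad E|\mathbf g|^2\le4\Lambda.\tag{11}$$

The ratio

$$\frac{p(\mathbf a^*,\mathbf z_0+\mathbf h)}{p(\mathbf a^*,\mathbf z_0)}=E\exp\big(\mathbf g^{\mathsf T}\mathbf h-\tfrac12\mathbf h^{\mathsf T}K_{\mathbf w}\mathbf h\big)$$

is an entire function of $\mathbf h$. Let $r_0=1/(16\Lambda)$. For complex $\mathbf h$ with $|\mathbf h|\le r_0$, the exponent has modulus at most $r_0|\mathbf g|^2/2+r_0$. By (11) and Jensen's inequality, the ratio differs from 1 by at most $e^{3\Lambda r_0}-1<1/2$. Its logarithm $\Phi(\mathbf h)$ is thus holomorphic on this ball, with $|\Phi|\le1$.

Apply Cauchy's estimates with radius $r_0/4$ in each direction of differentiation. On $|\mathbf h|\le r_0/4$, the first three derivatives of $\Phi$ have norm at most $(4/r_0)^3=\Gamma$ as multilinear forms.

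*Step 2: few directions fail to be concave.* By (3), the Hessian $H=\nabla^2\Phi(\mathbf 0)$ equals $\mathrm{Cov}(\mathbf g)-E[K_{\mathbf w}]$, so $H\succeq-I$. On the span of the eigenvectors of $H$ with eigenvalue above $-1/(2\gamma)$, the form $\mathrm{Cov}(\mathbf g)$ is at least $I/(2\gamma)$. Its trace is at most $4\Lambda$, so there are at most $\bar m$ such eigenvalues.

Compute a rational symmetric $\tilde H$ with $\|\tilde H-H\|\le1/(12\gamma)$. By symmetric Gaussian elimination, find a subspace $V$ of maximal dimension on which $\tilde H+\frac5{12\gamma}I$ is negative semidefinite. Then $U=V^\perp$ has dimension $m\le\bar m$, and

$$-I\preceq H\preceq-\tfrac1{3\gamma}I\qquad\text{as forms on }V.\tag{12}$$

*Step 3: eliminating $V$.* Let $\Pi$ be the orthogonal projection onto $V$. For $\mathbf u$ and $\mathbf v$ in the complexifications of $U$ and $V$, with $|\mathbf u|\le r_2$ and $|\mathbf v|\le r_1$, define

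$$\Psi_{\mathbf u}(\mathbf v)=\mathbf v+\Pi\,\nabla\Phi(\mathbf u+\mathbf v).$$

On $|\mathbf h|\le2r_1$, the Hessian of $\Phi$ is within $2r_1\Gamma=1/(6\gamma)$ of $H$. By (12), $\Psi_{\mathbf u}$ has Lipschitz constant at most $1-1/(6\gamma)$. Since $\nabla\Phi(\mathbf h^*)=\mathbf 0$,

$$|\Psi_{\mathbf u}(\mathbf 0)|\le\Gamma|\mathbf u-\mathbf h^*|\le2\Gamma r_2=r_1/(6\gamma).$$

So $\Psi_{\mathbf u}$ is a contraction of the ball $|\mathbf v|\le r_1$ into itself. Its unique fixed point $\mathbf v(\mathbf u)$ is the uniform limit of the iterates started at $\mathbf 0$. It is therefore holomorphic for $|\mathbf u|<r_2$, and real for real $\mathbf u$.

Let $G(\mathbf u)=\Phi(\mathbf u+\mathbf v(\mathbf u))$, so that $|G|\le1$. Decompose $\mathbf h^*=\mathbf u^*+\mathbf v^*$ along $U$ and $V$. The vector $\mathbf v^*$ is a fixed point of $\Psi_{\mathbf u^*}$, and hence $G(\mathbf u^*)=\Phi(\mathbf h^*)$.

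At a rational $\mathbf u$, the iteration and Proposition 1 give $\mathbf v(\mathbf u)$ and $G(\mathbf u)$ to $b$ bits after $O(\gamma(b+\log\Gamma))$ steps. By contraction, the accumulated rounding error is at most $6\gamma$ times the error of one step. If $m=0$, this completes the proof.

*Step 4: interpolation.* Choose a rational orthogonal basis of $U$ whose vectors have lengths in $[1/2,1]$, and regard $G$ as a function of the coordinates $\boldsymbol\xi$. The cube $C=[-2r,2r]^m$ contains the coordinates of $\mathbf u^*$. By Cauchy's estimates on the polydisc of radius $r_2/(2\bar m)$, the Taylor coefficients of $G$ of total degree $j$ have modulus at most $(2\bar m/r_2)^j$.

Let $D=\lceil\log_2(8/\varepsilon)\rceil$, and interpolate $G$ on the grid with $D+1$ equally spaced points along each side of $C$. In one variable, the $i$-th Lagrange polynomial is bounded by $\binom Di$, so interpolation multiplies the supremum norm by at most $2^D$. It also fixes every power up to $D$. Hence a monomial of total degree $j$ and its interpolant are both bounded by $(4r)^j$ on $C$, and they coincide if $j\le D$. There are at most $\bar m^j$ such monomials, so the interpolation error on $C$ is at most

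$$2\sum_{j>D}\big(8\bar m^2r/r_2\big)^j=2\cdot2^{-D}.$$

Using grid values accurate to $2^{-D(m+1)}$, we obtain a rational polynomial $\tilde G$ of degree at most $mD$ that is within $3\cdot2^{-D}$ of $G$ on $C$.

*Step 5: optimisation.* The coefficients of $\tilde G$, and a Lipschitz constant for it on $C$, have bit length polynomial in $m$, $D$ and $\log(1/r)$. Bisect with Renegar's procedure, first on the value of $\tilde G$ and then on the coordinates. This finds a point $\mathbf u$ that maximises $\tilde G$ on $C$ within $2^{-D}$, in time $(\bar m+D)^{O(\bar m)}$.

Return $\mathbf z_0+\mathbf u+\mathbf v(\mathbf u)$, rounded so as to lose at most $2^{-D}$ more. The total loss in $\ln p$ is at most $8\cdot2^{-D}\le\varepsilon$. ■

We can now state the main algorithmic result.

**Theorem 2.** *Let a CG-PDG, a query of spread at most $\kappa$, an integer $\Lambda\ge\max\{1,\ln(1/p^*)\}$ and $\varepsilon\in(0,1)$ be given. A randomised algorithm finds, with probability at least $2/3$, an explanation of score at least $(1-\varepsilon)p^*$ in time*

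$$\mathrm{poly}(L)\cdot\big(2\kappa\Lambda+\log(1/\varepsilon)\big)^{O(\kappa^4\Lambda)}.$$

*The degree of the polynomial is an absolute constant.*

**Proof:** Put $T=\lceil4\gamma^2\Lambda/r^2\rceil=(\gamma\Lambda)^{O(1)}$ and $s=\frac14(e^2T)^{-2\gamma^2\Lambda}$. Run the pooling walk for $T$ steps, with sampling error at most $s/(2T)$ per step. By Propositions 1 and 2, it ends with $\mathbf a=\mathbf a^*$ and $|\mathbf z_T-\mathbf z^*|\le r$ with probability at least $s/2$.

Make $\lceil4/s\rceil$ independent runs. Apply Proposition 3 with accuracy $\varepsilon/2$ to each endpoint, abandoning any call that exceeds its time bound. Return the best explanation obtained, comparing scores with relative accuracy $\varepsilon/4$. Some run succeeds with probability at least $1-e^{-2}$. ■

**Corollary 1.** *Fix $\kappa$. Consider queries of spread at most $\kappa$ that are known to have at most $k\ge3$ components. With probability at least $2/3$, one can find an explanation whose density is*

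1. *at least $1-\varepsilon$ times the optimum, in time $\mathrm{poly}(L)\,k^{O(\log\log k)}\,\varepsilon^{-o(1)}$;*
2. *at least $k^{-\delta}$ times the optimum, for $\delta\in(0,1)$, in time $\mathrm{poly}(L)\,k^{O(\log(2/\delta))}$.*

**Proof:** Take $\Lambda=\lceil\ln k\rceil$ and $b=\log(1/\varepsilon)$. If $b\le\Lambda^2$, the last factor in Theorem 2 is $(2\Lambda)^{O(\Lambda)}$. Otherwise it is $b^{O(\sqrt b)}=e^{o(b)}$. This proves item 1. For item 2, repeat the walk with $T=\lceil4\gamma^2/\delta\rceil$, and combine (9) with (8). ■

The corollary applies to any mixture of $k$ Gaussians with comparable covariances. It also applies, with $k\le L^{O(1)}$, to any query of bounded spread that involves boundedly many blocks and discrete variables. The number of continuous query variables is unrestricted.

## 6. Lower bounds

In this section the CG-PDG has a single discrete variable with $k$ states, there is no evidence, and all the continuous variables are queried. Thus we seek the mode of a Gaussian mixture. We call the mixture *standard* if its weights are equal and all its covariances are the identity. A standard mixture has spread 1.

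For a 3-CNF formula $\varphi$ with $N$ variables, let $\mathrm{val}(\varphi)$ be the largest fraction of its clauses that can be satisfied simultaneously. We use two hypotheses, both for bounded-error randomised algorithms.

- **ETH** [18]. For some $c_0>0$, satisfiability of $\varphi$ cannot be decided in time $O(2^{c_0N})$.
- **Gap-ETH** [19, 20], in its bounded-occurrence form. For some $c_0,\eta>0$ and some $\Delta$, the cases $\mathrm{val}(\varphi)=1$ and $\mathrm{val}(\varphi)\le1-\eta$ cannot be distinguished in time $O(2^{c_0N})$, even if each variable occurs in at least one and at most $\Delta$ clauses.

Grouping Boolean variables is a usual route to lower bounds of the form $2^{\Omega(d\log d)}$ [21]. Here we store many bits in each of $d$ real coordinates, while using only $2^{O(d)}$ components. Below, $\boldsymbol\zeta$ is a standard Gaussian vector in $\mathbb R^d$, and *periodic* means $2\pi$-periodic in every coordinate.

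**Lemma 3.** *Split the variables of $\varphi$ into $d=\lceil N/b\rceil$ groups of size at most $b$. Put $Q=2^b$ and $\beta=e^{3Q^2}$. There is an explicit periodic trigonometric polynomial $\tau$ on $\mathbb R^d$ such that*

$$\max_{\mathbf z}E[\tau(\mathbf z+\boldsymbol\zeta)]=\mathrm{val}(\varphi).$$

*It is an average of one term per clause. Each term is bounded in modulus by $\beta$ and depends only on the coordinates of the groups that meet its clause.*

**Proof:** Pad the groups to size $b$ and identify their assignments with $a\in\{0,\dots,Q-1\}$. Consider the Fejér kernels

$$\psi_a(x)=\frac1Q\sum_{|l|<Q}\Big(1-\frac{|l|}Q\Big)e^{\mathrm il(x-2\pi a/Q)}.$$

They are nonnegative, they sum to 1, and $\psi_a(2\pi a/Q)=1$. Obtain $\tilde\psi_a$ by multiplying the $l$-th term by $e^{l^2/2}$. Then $\tilde\psi_a$ is real, $|\tilde\psi_a|\le e^{Q^2/2}$, and $E[\tilde\psi_a(x+\zeta_1)]=\psi_a(x)$.

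Suppose that a clause meets the set $I$ of groups, so that $|I|\le3$. Its term at the point $\mathbf x$ is the sum of $\prod_{i\in I}\tilde\psi_{a_i}(x_i)$ over the assignments $(a_i)_{i\in I}$ that satisfy it. This is bounded by $Q^3e^{3Q^2/2}\le\beta$.

Now $E[\tau(\mathbf z+\boldsymbol\zeta)]$ is the expected fraction of satisfied clauses when each group $i$ independently takes the value $a$ with probability $\psi_a(z_i)$. This is at most $\mathrm{val}(\varphi)$. Equality holds at $z_i=2\pi a_i/Q$ for an optimal assignment. ■

**Lemma 4.** *Let $\omega:\mathbb R^d\to[0,1]$ be periodic and computable to any precision in time polynomial in $d$ and the number of bits. Let $n=\lceil100e^{38d}\rceil$. In randomised time $2^{O(d)}$ one can construct rational points $\mathbf x_1,\dots,\mathbf x_k$, with $k\le n$, such that with probability at least $0.95$ the function*

$$S(\mathbf z)=\frac{e^{18d}}n\sum_{i=1}^ke^{-|\mathbf z-\mathbf x_i|^2/2}$$

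*satisfies $\big|\max_{\mathbf z}S(\mathbf z)-\max_{\mathbf z}E[\omega(\mathbf z+\boldsymbol\zeta)]\big|\le3e^{-d}$.*

**Proof:** Draw $n$ independent standard Gaussian points, and keep a point $\mathbf x$ with probability $\omega(\mathbf x)\min\{1,e^{|\mathbf x|^2/2-18d}\}$. Multiplying this probability by the Gaussian density shows that

$$E[S(\mathbf z)]=E\Big[\omega(\mathbf z+\boldsymbol\zeta)\min\big\{1,e^{18d-|\mathbf z+\boldsymbol\zeta|^2/2}\big\}\Big].$$

This never exceeds $E[\omega(\mathbf z+\boldsymbol\zeta)]$. By periodicity, the latter attains its maximum in $[-\pi,\pi]^d$. For $\mathbf z$ in that cube, the minimum inside the expectation equals 1 unless $|\boldsymbol\zeta|>(6-\pi)\sqrt d$. By Gaussian concentration, that event has probability at most $e^{-(5-\pi)^2d/2}\le e^{-d}$.

To control the deviation uniformly in $\mathbf z$, we use the standard argument for kernel means (see, e.g., [22]). In the reproducing kernel Hilbert space of the Gaussian kernel, each function $e^{-|\cdot-\mathbf x|^2/2}$ has norm 1, and this norm dominates the supremum norm. The function $e^{-18d}S$ is an average of $n$ independent elements of norm at most 1. Its expected squared distance from its mean is therefore at most $1/n$. With probability at least $0.99$,

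$$\sup_{\mathbf z}|S(\mathbf z)-E[S(\mathbf z)]|\le10e^{18d}/\sqrt n\le e^{-d}.$$

Rounding each point within distance $e^{-19d}$ changes $S$ by at most $e^{-d}$. Computing the acceptance probabilities within $1/(100n)$ changes the set of kept points with probability at most $0.01$. ■

The function $S$ is proportional to the density of a standard mixture, whose description has length $2^{O(d)}$.

**Theorem 3.** *Consider randomised algorithms that receive a standard mixture of $k$ Gaussians, of bit length $L$, and succeed with probability at least $2/3$.*

1. *Under ETH, none finds a point of density at least $1-\varepsilon$ times the maximum in time $k^{o(\log\log k)}\,\mathrm{poly}(L,1/\varepsilon)$.*
2. *Under Gap-ETH, there is $c>0$ with the following property. For every sufficiently small fixed $\delta>0$, none finds a point of density at least $k^{-\delta}$ times the maximum in time $O(L^{c\log\log(1/\delta)})$. Consequently, no polynomial-time algorithm has approximation factor $k^{o(1)}$.*

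**Proof:** Let $\varphi$ have $\ell=O(N^3)$ clauses, with $N$ large. In both reductions we reject if Lemma 4 keeps no point. Otherwise we run the supposed algorithm a constant number of times and evaluate $S$ at the best point returned.

*Item 1.* Apply Lemma 3 with $b=\lfloor\frac14\log_2N\rfloor$, so that $d=\Theta(N/\log N)$ and $\beta\le e^{3\sqrt N}$. Apply Lemma 4 to $\omega=\frac12+\frac\tau{2\beta}$. Put $v=\frac12+\frac1{2\beta}$ and $\sigma=1/(2\beta\ell)$. Then

$$\max S\ge v-3e^{-d}\ \text{ if $\varphi$ is satisfiable},\qquad\max S\le v-\sigma+3e^{-d}\ \text{ otherwise}.$$

Since $v\le1$ and $e^{-d}=o(\sigma)$, an approximation with a rational $\varepsilon\in[\sigma/4,\sigma/2]$ separates the two cases. We have $k,L\le2^{O(d)}$ and $1/\varepsilon=2^{O(\sqrt N)}$. The total time is $2^{o(d\log d)}=2^{o(N)}$, contradicting ETH.

*Item 2.* Let $b$ be a constant, chosen below. Let $\omega$ be 0 where $\tau\le1-2\eta/3$, be 1 where $\tau\ge1-\eta/3$, and be affine in $\tau$ in between.

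Each coordinate affects at most $\Delta b$ clauses, and $\ell\ge N/3\ge db/6$. Changing one coordinate therefore changes $\tau$ by at most $12\beta\Delta/d$. By McDiarmid's inequality, for every $\mathbf z$, each one-sided deviation of $\tau(\mathbf z+\boldsymbol\zeta)$ from its mean by $\eta/3$ has probability at most $e^{-\sigma d}$, where now

$$\sigma=\frac{\eta^2}{648\,\beta^2\Delta^2}<1.$$

Lemma 4 then gives $\max S\ge1/2$ if $\mathrm{val}(\varphi)=1$, and $\max S\le4e^{-\sigma d}$ if $\mathrm{val}(\varphi)\le1-\eta$. As $k\le e^{39d}$, an approximation within the factor $k^\delta$ separates the two cases whenever $\sigma\ge40\delta$.

Since $\beta^2=\exp(6\cdot4^b)$, the largest $b$ with this property is $\frac12\log_2\ln(1/\delta)-O(1)$. With that choice, the total time is

$$\exp\Big(O\Big(\frac{1+c\log\log(1/\delta)}b\Big)N\Big),$$

with an absolute constant in the $O$. For small enough $c$ and all sufficiently small $\delta$, this contradicts Gap-ETH.

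A polynomial-time algorithm with factor $k^{o(1)}$ would have factor at most $e^{39\delta d}$ on these instances, for every fixed $\delta$ and large $d$. It is excluded by the same argument. ■

Item 1 matches item 1 of Corollary 1. Taking $\Lambda=\lceil\ln k\rceil$, it also rules out the time $\Lambda^{o(\Lambda)}\mathrm{poly}(L,1/\varepsilon)$ in Theorem 2. By (2), item 2 shows that the exponent $1+\delta$ in Theorem 1 cannot be lowered to $1+o(1)$ in polynomial time.

It remains to justify the bound on the spread. The following is a Gaussian version of the independent set reduction in [5].

**Proposition 4.** *For every $\delta>0$, it is NP-hard to approximate the maximum density of a mixture of $k$ Gaussians with arbitrary diagonal covariances within the factor $k^{1-\delta}$.*

**Proof:** Take a graph with $k$ vertices and independence number $\alpha$, and orient its edges. Use one coordinate per edge and one component per vertex $u$. On an edge incident to $u$, the component has standard deviation 1, with mean $k$ if $u$ is the head and $-k$ if it is the tail. On the other edges it has mean 0 and standard deviation $k^2$. Make each weight proportional to the product of the component's standard deviations. The density is then a known multiple of $\sum_ue^{-q_u(\mathbf z)}$.

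Given a maximum independent set, assign to each edge that meets it the mean of the endpoint in the set, and assign zero to the other edges. Then $q_u\le1/4$ on that set, so the sum is at least $\alpha/2$.

Conversely, at any $\mathbf z$, the vertices with $q_u(\mathbf z)<k^2/2$ form an independent set. The other vertices contribute at most $ke^{-k^2/2}\le1$, so the sum is at most $2\alpha$. The claim follows because approximating $\alpha$ within $k^{1-\delta'}$ is NP-hard for every $\delta'>0$ [23]. ■

## 7. Concluding remarks

We have shown that partial abduction in a CG-PDG with comparable covariances can be approximated on the given forest, whatever the query. Any fixed power $1+\delta$ of the optimal score can be approached in polynomial time, and the optimum itself in time almost polynomial in $1/p^*$. A discrete query needs only $\mathrm{poly}(L)/p^*$ time. Under randomised ETH, continuous query variables raise this to $(1/p^*)^{\Theta(\log\log(1/p^*))}$, up to factors polynomial in $L$ and $1/\varepsilon$.

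Some quantitative questions remain open. For the factor $k^\delta$ in a standard mixture, our bounds leave the exponent of the running time between $\log\log(1/\delta)$ and $\log(1/\delta)$. In particular, for constant $\varepsilon$ we exclude polynomial time under Gap-ETH but do not determine the exact growth. We have not optimised the dependence on $\kappa$, and the constants in Proposition 3 are too large for practical use. The pooling walk needs only one propagation and one linear solve per step, and its behaviour on real models deserves an experimental study.

## References

[1] M. Bozga, O. Maler, On the representation of probabilities over structured domains, in: Proceedings of CAV, 1999, pp. 261–273.

[2] M. Jaeger, Probabilistic decision graphs: combining verification and AI techniques for probabilistic inference, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems 12 (2004) 19–42.

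[3] J. D. Nielsen, J. A. Gámez, A. Salmerón, Modelling and inference with conditional Gaussian probabilistic decision graphs, International Journal of Approximate Reasoning 53 (2012).

[4] J. D. Park, A. Darwiche, Complexity results and approximation strategies for MAP explanations, Journal of Artificial Intelligence Research 21 (2004) 101–133.

[5] D. Conaty, D. D. Mauá, C. P. de Campos, Approximation complexity of maximum a posteriori inference in sum-product networks, in: Proceedings of UAI, 2017.

[6] C. P. de Campos, New complexity results for MAP in Bayesian networks, in: Proceedings of IJCAI, 2011.

[7] M. Shorvon, F. Mallmann-Trenn, D. S. Watson, Probably approximately correct maximum a posteriori inference, arXiv:2601.16083 (2026).

[8] U. Lerner, R. Parr, Inference in hybrid networks: theoretical limits and practical algorithms, in: Proceedings of UAI, 2001.

[9] A. Salmerón, R. Rumí, H. Langseth, A. L. Madsen, T. D. Nielsen, MPE inference in conditional linear Gaussian networks, in: Proceedings of ECSQARU, 2015.

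[10] M. Á. Carreira-Perpiñán, Gaussian mean-shift is an EM algorithm, IEEE Transactions on Pattern Analysis and Machine Intelligence 29 (2007) 767–776.

[11] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, W. M. Tai, Finding an approximate mode of a kernel density estimate, in: Proceedings of ESA, 2021.

[12] X. Luo, C. Musco, C. Widdershoven, Dimensionality reduction for general KDE mode finding, in: Proceedings of ICML, 2023.

[13] A. Doucet, S. J. Godsill, C. P. Robert, Marginal maximum a posteriori estimation using Markov chain Monte Carlo, Statistics and Computing 12 (2002) 77–84.

[14] A. Barvinok, Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits, Foundations of Computational Mathematics 2 (2002) 393–412.

[15] V. D. Blondel, Y. Nesterov, Computationally efficient approximations of the joint spectral radius, SIAM Journal on Matrix Analysis and Applications 27 (2005) 256–272.

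[16] B. Delyon, M. Lavielle, E. Moulines, Convergence of a stochastic approximation version of the EM algorithm, The Annals of Statistics 27 (1999) 94–128.

[17] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, Journal of Symbolic Computation 13 (1992) 255–299.

[18] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[19] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128 (2016).

[20] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: Proceedings of ICALP, 2017.

[21] D. Lokshtanov, D. Marx, S. Saurabh, Slightly superexponential parameterized problems, SIAM Journal on Computing 47 (2018) 675–702.

[22] D. Lopez-Paz, K. Muandet, B. Schölkopf, I. Tolstikhin, Towards a learning theory of cause-effect inference, in: Proceedings of ICML, 2015.

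[23] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory of Computing 3 (2007) 103–128.
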